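# A two-step method with the optimal dimension-free rate for co-coercive quasi-variational inequalities with $x\in K(x)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-like methods for the quasi-variational inequality (QVI) formulation of generalized Nash games usually assume that a single point lies in all the feasible sets $K(x)$ and solves the variational inequality on each of them. We remove this assumption from the convergence theorem of Han et al. (2012) by changing the correction step. We assume that the mapping is co-coercive on a closed convex set $X$, that $x\in K(x)$, that a fixed fraction of each step within $K(x)$ stays in $X$, and that the variational inequality on $X$ is solvable. After $T$ projections onto sets $K(x)$, the best residual is at most $(\pi/2+o(1))R/\log T$, where $R$ measures the initial error and $X$ may be unbounded. For bounded $X$, other weights give $O(1/\log^2T)$. If $K$ is lower semicontinuous, accumulation points of the best iterates solve the QVI. For QVIs in dimension $2T+5$, neither the constant $\pi/2$ nor the order $1/\log^2T$ can be improved by a method that learns the constraints only through $T$ evaluations of $K$ and returns a point of $X$.

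**Keywords:** Generalized Nash equilibrium; Quasi-variational inequalities; Two-step methods; Co-coercivity; Oracle complexity

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the decisions of the rivals affect both the cost of a player and the choices open to that player. The model goes back to Debreu (1952), and its version with shared convex constraints to Rosen (1965). Its optimality conditions form a QVI with a mapping $F$ and moving feasible sets $K(x)$; see Harker (1991). Four groups of methods are relevant here.

1. The first group consists of projection-like methods. Zhang et al. (2010) introduced two such methods, and Han et al. (2012) proved global convergence of a prediction–correction method for co-coercive $F$. Strodiot et al. (2013) and Chen et al. (2018) treated quasi-equilibrium problems, and Van et al. (2018) replaced monotonicity by the solvability of a dual problem. These analyses measure progress relative to a point that belongs to every $K(x)$.

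2. The second group uses contraction arguments (Nesterov and Scrimali, 2011). Convergence is linear, provided that $F$ is strongly monotone and the projection onto $K(x)$ varies slowly with $x$.

3. The third group works with the joint feasible set or solves master problems. Recent examples are Anagnostides et al. (2025) for variational inequalities, Latafat et al. (2026) for jointly convex games, and the Dantzig–Wolfe method of Jardim et al. (2025).

4. The last group keeps the iterates feasible while the players act separately. Sachs et al. (2024) proved convergence of such a method for "benign" games, which in particular have a unique equilibrium in the relative interior of the joint set.

The first group is attractive because it projects onto $K(x)$, which in a game splits over the players. Its common-point assumption, however, already fails for two players sharing one resource (Example 6.1).

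In this paper we retain the projection in the prediction step. The correction is a convex combination of the starting point and all earlier trial points, with slowly decaying weights. Our contributions, under Assumption A of Section 2, are the following.

1. Without a common point of the sets $K(x)$, and without boundedness of $X$, the best residual tends to zero at an explicit rate. If $K$ is lower semicontinuous, accumulation points of the best iterates are solutions (Theorem 5.1).

2. Weights tuned to the number $T$ of iterations give the bound $(\pi/2+o(1))R/\log T$. On bounded sets they give $O(1/\log^2T)$ (Theorem 5.2).

3. In high dimension, the first bound is optimal including its constant, and the second is optimal in order. This holds among all methods, even randomized ones, that access the constraints only through $K$ and return a point of $X$ (Theorem 6.4).

Several tools are borrowed. The positivity argument in Lemma 4.3 is the multiplier technique of Zames and Falb (1968). We use its even form, which applies to non-gradient mappings (see Safonov and Kulkarni, 2000), with exponential weighting as in Lessard et al. (2016). Anchoring at the starting point is due to Halpern (1967), and the weights are generated as in convolution quadrature (Lubich, 1988). The lower bounds hide a chain of subspaces by a rotation, following Nemirovski and Yudin (1983).

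Section 2 states the problem and Section 3 collects preliminaries. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 contains examples and lower bounds, and Section 7 concludes. Proofs are given in the Appendix.

## 2. The GNEP and its QVI formulation

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, let $F:X\to\mathbb R^n$, and let $K(x)\subseteq\mathbb R^n$ be closed and convex for each $x\in X$. The QVI asks for $x\in X$ such that
$$x\in K(x),\qquad \langle F(x),y-x\rangle\ge0\quad\forall y\in K(x).\tag{1}$$

**Assumption A.**

- (A1) There is $N\ge1$ such that $x\in K(x)$ and $x+\frac1N(K(x)-x)\subseteq X$ for all $x\in X$.
- (A2) $F$ is co-coercive: for some $L>0$ and all $x,y\in X$,
$$\langle F(x)-F(y),x-y\rangle\ge L^{-1}\|F(x)-F(y)\|^2.$$
- (A3) There is $p\in X$ with $\langle F(p),y-p\rangle\ge0$ for all $y\in X$.

Given (A2), condition (A3) is automatic when $X$ is bounded.

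Consider a game in which player $i\in\{1,\dots,N\}$ minimizes a differentiable cost $\theta_i(x_i,x_{-i})$, convex in $x_i$, subject to $(x_i,x_{-i})\in X$. Its equilibria are the solutions of (1) with
$$F=(\nabla_{x_i}\theta_i)_{i=1}^N,\qquad K(x)=\prod_{i=1}^N\{y_i:(y_i,x_{-i})\in X\}.$$
Here (A1) always holds, because $x+(y-x)/N$ is the mean of the feasible points $(y_i,x_{-i})$.

**Remark 2.1.** The setting of Zhang et al. (2010) and Han et al. (2012) requires $x\in K(x)\subseteq X$, continuity of $K$, and nonemptiness of
$$S^*=\{p\in X:\ p\in K(x)\text{ and }\langle F(p),y-p\rangle\ge0\ \ \forall x\in X,\ y\in K(x)\}.$$
(We quote these standard hypotheses from memory, not having had the full texts at hand.) They imply (A1) with $N=1$, and they imply (A3) by taking $y=x$. Han et al. also assume (A2). Assumption A drops the requirement that $p\in K(x)$ for all $x$.

The point $p$ in (A3) solves (1); compare Harker (1991). Thus, if projections onto $X$ are available, faster variational inequality methods apply. This paper concerns methods that see the constraints only through $K$.

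## 3. Preliminaries

We write $P_C$ for the projection onto $C$. Logarithms are natural, and complex powers and logarithms take their principal values. For a starting point $x^0\in X$, put
$$e(x)=x-P_{K(x)}\big(x-F(x)/L\big),\qquad R^2=\|x^0-p\|^2+\frac4L\langle F(p),x^0-p\rangle .$$
The characterization of projections gives
$$\langle F(x)/L-e(x),\,y-x+e(x)\rangle\ge0\qquad\forall y\in K(x).\tag{2}$$
The *residual* $e(x)$ vanishes exactly at the solutions of (1).

**Definition 3.1.** $K$ is *lower semicontinuous* if, whenever $x^k\to x$ in $X$ and $y\in K(x)$, there are $y^k\in K(x^k)$ with $y^k\to y$.

Let $\mathcal P$ be the class of functions that are holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and have nonnegative imaginary part on the upper half-plane.

**Lemma 3.2** (Schilling et al., 2012, Theorem 6.2). *Every $f\in\mathcal P$ has the form*
$$f(w)=a+bw+\int_{(0,\infty)}\frac{w}{w+\xi}\,\nu(d\xi),$$
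*with $a,b\ge0$ and a nonnegative measure $\nu$ such that $\int(1+\xi)^{-1}\nu(d\xi)<\infty$.*

Consequently, every $f\in\mathcal P$ has no zeros and satisfies
$$|\arg f(w)|\le|\arg w|,\qquad (-1)^{j-1}f^{(j)}(1)\ge0\quad(j\ge1).\tag{3}$$

For $0\le\alpha\le1$, the Taylor coefficients of $(1-z)^{\alpha-1}$ are $b_0(\alpha)=1$ and $b_k(\alpha)=\prod_{i=1}^k(1-\alpha/i)$. Since $(1-1/i)^\alpha\le1-\alpha/i$ for $i\ge2$, and $1-\alpha/i\le\exp(-\alpha/i)$, we have
$$(1-\alpha)k^{-\alpha}\le b_k(\alpha)\le(k+1)^{-\alpha}\qquad(k\ge1).\tag{4}$$

## 4. The algorithm and its properties

Choose $0<\gamma\le1/(4\sqrt N)$, $\eta\ge0$ and $\iota\in\{0,1\}$. With the convention $h(0)=0$, define
$$h(w)=\frac{\pi\gamma}{\sqrt2\,\log(1+\gamma^2/w)},\qquad \varphi(s)=h(s^\gamma+\eta)-\iota\,h(\eta),\qquad\psi=\varphi^2 .$$
The step length $t$ and the weights $c_j$ are given by
$$t=\frac1{\psi(1)},\qquad t\,\psi(1-z)=1-\sum_{j\ge1}c_jz^j\quad(|z|<1).\tag{5}$$

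**Algorithm 4.1.** Start from $x^0\in X$. For $k=0,1,\dots$, perform the following steps.

*Step 1 (prediction).* Compute $y^k=x^k-t\,e(x^k)$.

*Step 2 (correction).* Compute
$$x^{k+1}=x^0+\sum_{j=1}^{k+1}c_j\,(y^{k+1-j}-x^0).$$

After $T$ iterations, return a point $\hat x^T$ with the smallest residual norm among $x^0,\dots,x^{T-1}$.

Each iteration uses one value of $F$ and one projection onto $K(x^k)$. In a game, both steps split over the players.

**Lemma 4.2.** *The weights satisfy $c_j\ge0$ and $\sum_jc_j\le1$, and $t\le\gamma^2/4$. Hence, under (A1), all $x^k$ and $y^k$ lie in $X$.*

*For $\operatorname{Re}s>0$, write $\psi(s)=A+iB$ with $A,B$ real. Then $A>0$ and*
$$\frac{B^2}{4A}\le\kappa\,|h(s^\gamma+\eta)|^4,\qquad \kappa:=\frac1{2\,(1-\tan^2(\gamma\pi/2))}\le0.78^2.\tag{6}$$
*If $\iota=0$ and $\eta>0$, then also*
$$|B|\le2\eta^{-1}|s|^\gamma|\psi(s)|.\tag{7}$$

The next lemma takes the place of the usual Fejér inequality.

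**Lemma 4.3.** *Let Assumption A hold, let $T\ge1$ and $0<\sigma<1$, and put*
$$\mathcal E^2=\sigma\sum_{k=0}^{T-1}(1-\sigma)^k\|e(x^k)\|^2 .$$

*(i) If $\iota=0$, then $0.42\,\mathcal E\le\varphi(\sigma)R$.*

*(ii) If $\iota=0$ and $\eta>0$, then*
$$(1-t-\kappa)\,\mathcal E^2\le\tfrac14\psi(\sigma)R^2+2\sigma^\gamma\eta^{-1}R\,\mathcal E.$$

*(iii) If $\iota=1$ and $\operatorname{diam}X\le D$, then $\mathcal E\le4\varphi(\sigma)R+65\,h(\eta)^2D$.*

## 5. Global convergence

We begin with weights that do not depend on the number of iterations.

**Theorem 5.1.** *Let Assumption A hold, and take $\eta=\iota=0$. Then, for all $T\ge2$,*
$$\|e(\hat x^T)\|\le\frac{7\gamma R}{\log(1+\gamma^2T^\gamma)} .$$
*If $K$ is lower semicontinuous, every accumulation point of $\{\hat x^T\}$ solves (1). The iterates are bounded if $X$ is bounded or $S^*\neq\emptyset$.*

For a prescribed number $T\ge3$ of iterations, put
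$$\Lambda=\log T,\qquad\gamma=(16N+\Lambda)^{-1/2},\qquad\eta=\Lambda^2(\Lambda/T)^\gamma.\tag{8}$$

**Theorem 5.2.** *Let Assumption A hold, and use the parameters (8).*

*(a) With $\iota=0$,*
$$\|e(\hat x^T)\|\le\Big(\frac\pi2+o(1)\Big)\frac{R}{\log T}\qquad(T\to\infty),$$
*where the $o(1)$ term depends only on $T$ and $N$.*

*(b) With $\iota=1$, if $\operatorname{diam}X\le D$, then*
$$\|e(\hat x^T)\|\le C_N\Big(\frac D{\log^2T}+\frac R{\log^3T}\Big),$$
*where $C_N$ depends only on $N$.*

These bounds do not involve $n$ and need no continuity of $K$. The algorithm does not use $p$, $R$ or $D$.

## 6. Examples and lower bounds

**Example 6.1** ($S^*$ is empty in a simple game). Two players have costs $(x_i-1)^2/2$ and share the set $X=\{x\ge0:x_1+x_2\le1\}$. Assumption A holds. The sets $K((1,0))$ and $K((0,1))$ meet only at the origin, which is not an equilibrium. Hence $S^*=\emptyset$.

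**Example 6.2** (the correction must be able to leave $K(x^k)$). Let $X$ be the unit disc, $J$ the rotation by $\pi/2$, and $F(x)=x-Jx$. Let $K(x)$ be the segment from $x$ to $y(x)=P_X(x+Jx)$. Then $K$ is continuous, and Assumption A holds with $N=1$, $L=2$ and $p=0$.

If $\|x\|\ge1/\sqrt2$, then $\langle F(x),y(x)-x\rangle=-\|x\|^2$, so $x$ is not a solution. Moreover, both endpoints of $K(x)$ have component at least $1/\sqrt2$ along $x/\|x\|$. A sequence with $x^{k+1}\in K(x^k)$ that starts in this closed annulus therefore never leaves it.

**Example 6.3** (monotonicity cannot replace co-coercivity in Theorem 5.1). Let $X=\mathbb R^2$, $K(x)=\mathbb R\times\{x_2\}$ and $F(x)=(x_2+1,-x_1)$. The mapping $F$ is monotone and $1$-Lipschitz, and (A1) and (A3) hold. From $x^0=0$, with $L=1$ and any weights, the iterates stay on the line $x_2=0$, where $\|e\|=1$.

We now show that the logarithmic rates are unavoidable. A *$T$-query method* is given $x^0$ and a complete description of $F$. It chooses $T$ points of $\mathbb R^n$ adaptively, by measurable and possibly randomized rules. For each point $x$, it is told either that $x\notin X$, or the entire set $K(x)$. It then returns a point $\hat x$. Algorithm 4.1 is such a method.

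**Theorem 6.4.** *Let $T\ge8$ and $n=2T+5$. For every $T$-query method and each of the following statements, there is a QVI in $\mathbb R^n$ for which the statement holds. This QVI satisfies Assumption A with $N=L=1$, and it has $K$ continuous, $F$ affine and $F(p)=0$.*

*(a) $R$ has any prescribed positive value, and almost surely either $\hat x\notin X$ or*
$$\|e(\hat x)\|\ge\Big(\frac\pi2-o(1)\Big)\frac R{\log T},$$
*where the $o(1)$ term depends only on $T$.*

*(b) $X$ has any prescribed diameter $D>0$, $R\le D$, and almost surely either $\hat x\notin X$ or*
$$\|e(\hat x)\|\ge\frac{D}{50\log^2T}.$$

Thus, under Assumption A with fixed $N$ and unrestricted dimension, the minimax residual after $T$ queries is asymptotic to $\pi R/(2\log T)$.

## 7. Concluding remarks

For co-coercive QVIs satisfying (A1), solvability of the variational inequality on $X$ can replace the common-point assumption. We have determined the resulting dimension-free rate with its exact leading constant, and its order on bounded sets.

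The results have limits. They concern the best iterate, and we do not claim convergence of the whole sequence. They do not cover the nonmonotone problems of Van et al. (2018). The method stores all trial points and the $o(1)$ terms decay slowly, so we make no claim of numerical superiority. Finally, the lower bounds concern general QVIs whose dimension grows with $T$; faster rates may be possible for games or in fixed dimension.

## Appendix

Replacing $F$ by $F/L$, we assume that $L=1$. In particular, $F$ is $1$-Lipschitz.

### Proof of Lemma 4.2

If $\operatorname{Im}w>0$, then $\log(1+\gamma^2/w)$ lies in the lower half-plane. Hence $h\in\mathcal P$. Since $h$ is strictly increasing on $[0,\infty)$, the function $w\mapsto h(w+\eta)-\iota h(\eta)$ also belongs to $\mathcal P$. By (3),
$$0\le\arg\varphi(s)\le\gamma\arg s\le\pi/4\qquad(\operatorname{Im}s>0).$$
Thus $\psi\in\mathcal P$, and (3) gives $c_j\ge0$. Letting $z\uparrow1$ in (5) gives $\sum_jc_j\le1$.

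The inequality $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$ shows that, for $w>0$,
$$h'(w)=\frac{\pi\gamma^3}{\sqrt2\,w(w+\gamma^2)\log^2(1+\gamma^2/w)}\ge\frac{\pi}{\sqrt2\,\gamma}.$$
Therefore $\varphi(1)\ge h(1+\eta)-h(\eta)\ge2/\gamma$, and $t\le\gamma^2/4\le1/(64N)$. By (A1), $x^k\in X$ implies $y^k\in X$. The point $x^{k+1}$ is a convex combination of $x^0,y^0,\dots,y^k$, so feasibility follows by induction.

Now let $\operatorname{Re}s>0$, and put $w=s^\gamma+\eta$. Both $|\arg w|$ and $|\arg\varphi(s)|$ are at most $\gamma\pi/2\le\pi/8$. Write $\varphi(s)=\xi+i\upsilon$. Then $A=\xi^2-\upsilon^2>0$ and
$$\frac{B^2}{4A}=\frac{\upsilon^2}{1-\upsilon^2/\xi^2}\le2\kappa\upsilon^2 .$$
Moreover,
$$|\upsilon|=|h(w)|^2\,\Big|\operatorname{Im}\frac1{h(w)}\Big|=|h(w)|^2\,\frac{\sqrt2}{\pi\gamma}\,\big|\arg(1+\gamma^2/w)\big|\le\frac{|h(w)|^2}{\sqrt2}.$$
This proves (6). If $\iota=0$ and $\eta>0$, then (3) gives
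$$\frac{|B|}{|\psi(s)|}\le2|\arg h(w)|\le2|\arg w|\le\frac{2|\operatorname{Im}w|}{\operatorname{Re}w}\le\frac{2|s|^\gamma}{\eta},$$
which is (7). ∎

### Proof of Lemma 4.3

Put $e^k=e(x^k)$ for $k<T$. For the analysis only, continue the recursion with $e^k=0$ and $y^k=x^k$ for $k\ge T$. All later points lie in the convex hull of $x^0,y^0,\dots,y^{T-1}$, so the sequences are bounded.

Taking $y=x$ in (2) gives $\langle F(x^k),e^k\rangle\ge\|e^k\|^2$. By Lipschitz continuity,
$$(1-t)\|e^k\|^2\le\langle F(y^k),e^k\rangle\qquad(k\ge0).\tag{9}$$

Set $a=x^0-p$, $f^k=F(y^k)-F(p)$ and $w^k=y^k-p-f^k$. By (A2),
$$\langle f^k,w^k\rangle\ge0,\qquad\langle f^k-f^j,w^k-w^j\rangle\ge0.\tag{10}$$
Let $E,U,\hat f,\hat w$ be the generating functions of $e^k$, $y^k-x^0$, $f^k$, $w^k$; for example, $E(z)=\sum_ke^kz^k$. With $s=1-z$, the algorithm and (5) give
$$E=-\psi(s)\,U,\qquad U=\hat w+\hat f-a/s.\tag{11}$$

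Let $\rho=\sqrt{1-\sigma}$, and let $\operatorname{av}$ denote the mean over the circle $|z|=\rho$. Inner products of complex vectors are Hermitian. Parseval's identity gives $\mathcal E^2=\sigma\operatorname{av}\|E\|^2$ and $\operatorname{av}(z^j|s|^{-2})=\rho^{2j}/\sigma$ for $j\ge0$. Writing $\psi(s)=A+iB$ and expanding $\psi(1-z)$ in powers of $z$, we obtain
$$\sigma\operatorname{av}\big(A|s|^{-2}\big)=\psi(\sigma).\tag{12}$$

*Step 1: a positive term.* Let $\Pi=\sum_k\rho^{2k}\langle f^k,w^k\rangle\ge0$. For $j\ge1$, Parseval's identity and (10) yield
$$\begin{aligned}
\operatorname{av}\big(\operatorname{Re}(z^j)\operatorname{Re}\langle\hat f,\hat w\rangle\big)
&=\tfrac12\sum_{k\ge j}\rho^{2k}\big(\langle f^k,w^{k-j}\rangle+\langle f^{k-j},w^k\rangle\big)\\
&\le\tfrac12\sum_{k\ge j}\rho^{2k}\big(\langle f^k,w^k\rangle+\langle f^{k-j},w^{k-j}\rangle\big)\le\Pi .
\end{aligned}$$
Since $tA=1-\sum_jc_j\operatorname{Re}(z^j)$, with $c_j\ge0$ and $\sum_jc_j\le1$, it follows that
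$$\operatorname{av}\big(A\operatorname{Re}\langle\hat f,\hat w\rangle\big)\ge0.\tag{13}$$

*Step 2: the basic estimate.* By (11), (13) and completion of the square,
$$\begin{aligned}
\sum_k\rho^{2k}\langle f^k,e^k\rangle
&=-\operatorname{av}\operatorname{Re}\langle\hat f,(A+iB)U\rangle\\
&\le\operatorname{av}\Big[-A\|\hat f\|^2+\|\hat f\|\Big(\frac{A\|a\|}{|s|}+|B|\,\|U\|\Big)\Big]\\
&\le\operatorname{av}\Big[\frac1{4A}\Big(\frac{A\|a\|}{|s|}+|B|\,\|U\|\Big)^2\Big].
\end{aligned}$$
Evaluating the first identity of (11) at $z=\rho^2$ and using (A3), we also get
$$\sum_k\rho^{2k}\langle F(p),e^k\rangle=\psi(\sigma)\sum_k\rho^{2k}\langle F(p),x^0-y^k\rangle\le\frac{\psi(\sigma)}\sigma\langle F(p),a\rangle .$$
Add these two estimates, multiply by $\sigma$, and use (9) and (12). The result is
$$(1-t)\mathcal E^2\le\tfrac14\psi(\sigma)R^2+I_1+I_2,\tag{14}$$
where
$$I_1=\sigma\operatorname{av}\frac{\|a\|\,|B|\,\|U\|}{2|s|},\qquad I_2=\sigma\operatorname{av}\frac{B^2\|U\|^2}{4A}.$$
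The Cauchy–Schwarz inequality, (12) and $\|a\|\le R$ give $I_1\le R\varphi(\sigma)\sqrt{I_2}$. As $t\le1/64$, we conclude that
$$0.99\,\mathcal E\le\tfrac12\varphi(\sigma)R+\sqrt{I_2}.\tag{15}$$

*Step 3: the case $\iota=0$.* Here $|h(s^\gamma+\eta)|^2=|\psi(s)|$. By (6) and (11), $I_2\le\kappa\mathcal E^2\le(0.78\,\mathcal E)^2$. Now (15) proves (i).

For (ii), use Parseval's identity and (4), and split the sum at $k+1=1/\sigma$:
$$\operatorname{av}|s|^{2\gamma-2}\le\sum_{k\ge0}(k+1)^{-2\gamma}\rho^{2k}\le\frac{\sigma^{2\gamma-1}}{1-2\gamma}+\sigma^{2\gamma-1}\le3\sigma^{2\gamma-1}.$$
By (7), (11) and the Cauchy–Schwarz inequality,
$$I_1\le\frac{\sigma R}\eta\operatorname{av}\big(|s|^{\gamma-1}\|E\|\big)\le\sqrt3\,\frac{\sigma^\gamma}{\eta}R\,\mathcal E .$$
Substitution in (14) proves (ii).

*Step 4: the case $\iota=1$.* We have
$$|h(s^\gamma+\eta)|^2\le\big(|\varphi(s)|+h(\eta)\big)^2\le1.1\,|\psi(s)|+11\,h(\eta)^2,$$
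and $\sigma\operatorname{av}\|U\|^2\le D^2$. By (6), (11) and Minkowski's inequality,
$$\sqrt{I_2}\le0.78\,\big(1.1\,\mathcal E+11\,h(\eta)^2D\big).$$
Thus (15) gives $0.132\,\mathcal E\le\frac12\varphi(\sigma)R+8.58\,h(\eta)^2D$, which implies (iii). ∎

### Proof of Theorem 5.1

By the definition of $\mathcal E$,
$$\big(1-(1-\sigma)^T\big)\,\|e(\hat x^T)\|^2\le\mathcal E^2.\tag{16}$$
For $\sigma=1/T$, the factor on the left exceeds $0.79^2$. Lemma 4.3(i) gives
$$\|e(\hat x^T)\|\le\frac{h(T^{-\gamma})R}{0.42\cdot0.79},$$
which implies the stated bound.

Suppose that $\hat x^T\to x$ along a subsequence. Then $x\in X$, so $x\in K(x)$. Given $y\in K(x)$, lower semicontinuity provides points of $K(\hat x^T)$ converging to $y$ along that subsequence. Inserting them in (2) and passing to the limit gives $\langle F(x),y-x\rangle\ge0$.

Boundedness is clear if $X$ is bounded. If $q\in S^*$, then $q=P_{K(x^k)}(q-F(q))$. By (A2), $I-F$ is nonexpansive, so $\|x^k-e(x^k)-q\|\le\|x^k-q\|$. By convexity and induction, all $x^k$ and $y^k$ lie in the ball with center $q$ and radius $\|x^0-q\|$. ∎

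### Proof of Theorem 5.2

Take $\sigma=\Lambda/T$. Then $(1-\sigma)^T\le1/T$ and $\sigma^\gamma/\eta=\Lambda^{-2}$. As $T\to\infty$, we have $t\to0$, $\kappa\to1/2$ and $\gamma\Lambda\sim\sqrt\Lambda$.

For $w\in\{\eta,\eta+\sigma^\gamma\}$, we have $\log(\gamma^2/w)=\gamma\Lambda+O(\log\Lambda)$. Therefore
$$h(w)=(1+o(1))\frac{\pi}{\sqrt2\,\Lambda}.\tag{17}$$
All these quantities depend only on $T$ and $N$.

(a) Lemma 4.3(i) and (17) give $\mathcal E=O(R/\Lambda)$. Lemma 4.3(ii) then yields
$$\Big(\frac12-o(1)\Big)\mathcal E^2\le\Big(\frac{\pi^2}8+o(1)\Big)\frac{R^2}{\Lambda^2}+O\Big(\frac{R^2}{\Lambda^3}\Big).$$
The assertion follows from (16).

(b) We have
$$\frac1{h(\eta)}-\frac1{h(\eta+\sigma^\gamma)}\le\frac{\sqrt2}{\pi\gamma}\log\Big(1+\frac{\sigma^\gamma}\eta\Big)\le\frac1{\gamma\Lambda^2}.$$
Multiplying by $h(\eta)h(\eta+\sigma^\gamma)$ and using (17) gives $\varphi(\sigma)=O(\Lambda^{-7/2})$. Also $h(\eta)^2=O(\Lambda^{-2})$. Apply Lemma 4.3(iii) and (16). ∎

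### Proof of Theorem 6.4

We first reduce the theorem to the construction of an affine mapping.

**Lemma A.1.** *Let $Z=\mathbb R^{T+2}$, let $Z_k$ be the span of its first $k$ coordinate vectors, and let $P_k$ be the projection onto $Z_k$. Let $G:Z\to Z$ be affine and co-coercive with $L=1$, and suppose that*
$$\|P_{k+1}G(x)\|\ge\varepsilon>0\qquad(x\in Z_k,\ 0\le k\le T).\tag{18}$$
*Let $C$ be either $Z$, or a closed ball centered at $0$ that $I-G$ maps into its interior. Suppose that $G(p)=0$ for some $p\in C$.*

*Then, for every $\varepsilon'<\varepsilon$ and every $T$-query method, there is a QVI with the general properties listed in Theorem 6.4, with $X$ isometric to $C$ and $R=\|p\|$, such that almost surely $\hat x\notin X$ or $\|e(\hat x)\|\ge\varepsilon'$.*

*Proof.* Write $\mathbb R^n=Z\times Z\times\mathbb R$ and identify $Z$ with the first factor. Put $X=C$ and $x^0=0$. Fix $c\in(0,1)$ with $c\varepsilon>\varepsilon'$. Define an isometry $V:Z\to\mathbb R^n$ and the mapping $F$ by
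$$Vw=(\sqrt c\,w,\sqrt{1-c}\,w,0),\qquad F(x)=\sqrt c\;V\,G\big(V^{\top}x/\sqrt c\big).$$
Then $F$ is co-coercive on $\mathbb R^n$ with $L=1$, and $F(p)=0$. For $x\in Z$, the first block of $F(x)$ is $cG(x)$.

*The sets $K(x)$.* For $x\in C$ and a large $M$, put $m_1=1$, $m_{T+3}=0$ and
$$m_i=\min\{1,M\|x-P_{i-2}x\|\}\qquad(2\le i\le T+2).$$
These numbers are nonincreasing in $i$. Define $d(x)\in Z$ by $d_i(x)=c\,m_iG_i(x)$, and let $K(x)$ be the segment from $x$ to $x-d(x)$. This mapping is continuous.

To verify $K(x)\subseteq C$ when $C$ is a ball, write
$$x-d(x)=\sum_{i=1}^{T+2}(m_i-m_{i+1})\big(x-cP_iG(x)\big).$$
This is a convex combination. A term with positive weight has $\|x-P_ix\|<1/M$, and hence
$$\|x-cP_iG(x)\|\le\|x-cG(x)\|+1/M.$$
Since $I-cG$ maps $C$ onto a compact subset of its interior, $K(x)\subseteq C$ for all $x\in C$ when $M$ is large.

*The residual.* Since $\langle F(x),d(x)\rangle\ge\|d(x)\|^2$, we have $e(x)=d(x)$. For $x\in C\cap Z_T$, let $k\le T$ be the least index with $\|x-P_kx\|<1/M$. Then $m_1=\dots=m_{k+1}=1$. Applying (18) at $P_kx$, we get, for large $M$,
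$$\|e(x)\|\ge c\|P_{k+1}G(x)\|\ge c(\varepsilon-1/M)\ge\varepsilon'.\tag{19}$$
Note also that $x\in C\cap Z_k$ implies $K(x)\subseteq Z_{k+1}$.

*Hiding the subspaces.* Put $W_k=VZ+Z_k$. Then $W_k\cap Z=Z_k$, and $W_k$ is contained in the hyperplane $H=Z\times Z\times\{0\}$. Rotate the whole problem by a Haar-distributed orthogonal matrix $Q$, and fix the random seed of the method. Count the output as query $T+1$.

We claim that, almost surely, query $k$ is determined by the restriction $Q|_{W_{k-1}}$. This holds for $k=1$, because $Q|_{W_0}$ determines the rotated mapping $F$.

Assume the claim for $k$. Given $Q|_{W_{k-1}}$, the normal $Q(0,0,1)$ of $QH$ is uniform on the unit sphere of $(QW_{k-1})^\perp$. Almost surely, therefore, query $k$ lies in $QW_{k-1}$ or outside $QH$. In particular, it lies in $QZ_{k-1}$ or outside $QX$. The answer is then determined by $Q|_{W_k}$, which proves the claim for $k+1$.

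Thus the output almost surely lies in $QZ_T$ or outside $QX$. By Fubini's theorem, some fixed $Q$ has this property for almost every seed. Now (19) proves the lemma. ∎

*A family of co-coercive operators.* Put $\Lambda=\log T>2$ and $\varrho=1-1/(T\Lambda)$, so that $\varrho^T\ge1-1/\Lambda$. From now on, $\operatorname{av}$ is the mean over the unit circle $\zeta=e^{i\omega}$.

Let $\tau(\zeta)=\sum_{j\ge0}\tau_j\zeta^j$ be holomorphic near the closed unit disc, with positive coefficients and $\operatorname{Re}\tau>0$ on the circle. Put $m=\min_{0\le j\le T}\tau_j$. Let $\Omega$ be a continuous function on the circle with $\Omega\ge|\tau|^2/\operatorname{Re}\tau$.

Consider the square-integrable complex functions on the circle as a real Hilbert space, with inner product $\langle f,g\rangle=\operatorname{Re}\operatorname{av}(f\bar g\,\Omega)$. Define $\mathcal Af=\bar\tau f/\Omega$. Then
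$$\langle\mathcal Af,f\rangle=\operatorname{av}(|f|^2\operatorname{Re}\tau)\ge\|\mathcal Af\|^2 .$$
The functions $u_k=\zeta^k$, $0\le k\le T$, satisfy
$$\langle\mathcal Au_j,u_k\rangle=0\quad(j<k),\qquad \operatorname{av}(\zeta^{j-k}\operatorname{Re}\tau)\ge m/2\quad(\text{all }j,k).\tag{20}$$
Indeed, the last mean equals $\tau_{|j-k|}/2$ for $j\ne k$, and $\tau_0$ for $j=k$.

We take $Z_k=\operatorname{span}_{\mathbb R}(u_0,\dots,u_{k-1})$ for $k\le T+1$. Below, $Z$ is a real subspace of dimension $T+2$ containing $Z_{T+1}$, identified with $\mathbb R^{T+2}$ by Gram–Schmidt orthogonalization. The operator $P_Z\mathcal A$ is co-coercive on $Z$ with $L=1$.

We shall use the following fact. If finitely many vectors $g_k$ satisfy $\langle g_j,g_k\rangle\ge\beta^2$ for all $j,k$, with $\beta>0$, then some unit vector $v$ in their span satisfies $\langle v,g_k\rangle\ge\beta$ for all $k$. It suffices to normalize the point of least norm in their convex hull.

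*Proof of (a).* Take
$$\tau(\zeta)=\int_0^1(1-\varrho\zeta)^{\alpha-1}d\alpha=\frac1{\chi(\varrho\zeta)},$$
where
$$\chi(z)=-\frac{(1-z)\log(1-z)}z=1-\sum_{j\ge1}\frac{z^j}{j(j+1)}.$$
The series shows that $\operatorname{Re}\chi(\varrho\zeta)>0$. Let $\Omega=|\tau|^2/\operatorname{Re}\tau=1/\operatorname{Re}\chi(\varrho\zeta)$. By (4),
$$m\ge\varrho^T\int_0^1(1-\alpha)T^{-\alpha}d\alpha\ge\frac{(1-1/\Lambda)^2}{\Lambda}.\tag{21}$$

Next we estimate $\|u_k\|^2=\operatorname{av}\Omega$. Let $\delta=\chi(\varrho)$, so that $\delta\sim1/T$. The series for $\chi$ gives
$$\operatorname{Re}\chi(\varrho\zeta)\ge\max\{\delta,\ \operatorname{Re}\chi(\zeta)-\delta\}.$$
The function $\operatorname{Re}\chi(e^{i\omega})$ is even, continuous, and positive for $0<\omega\le\pi$. On that interval it equals
$$\frac{\pi-\omega}2\sin\omega+(1-\cos\omega)\log\Big(2\sin\frac\omega2\Big),$$
which is asymptotic to $\pi\omega/2$ as $\omega\downarrow0$.

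Fix a small $\lambda>0$. There is $\omega_0>0$, independent of $T$, such that
$$\Omega\le\frac1{(\pi/2-2\lambda)|\omega|}\qquad\text{for }\delta/\lambda\le|\omega|\le\omega_0 .$$
The ranges $|\omega|<\delta/\lambda$ and $|\omega|>\omega_0$ contribute a bounded amount to $\operatorname{av}\Omega$ as $T\to\infty$. Since $\lambda$ is arbitrary,
$$\|u_k\|^2\le\Big(\frac2{\pi^2}+o(1)\Big)\Lambda.\tag{22}$$

The vectors $g_k=\mathcal A^*u_k=\tau u_k/\Omega$ satisfy $\langle g_j,g_k\rangle\ge m/2$ by (20). Hence there is $p$ with $\|p\|=R$ and $\langle p,g_k\rangle\ge R\sqrt{m/2}$ for all $k$. Choose $Z$ to contain $p$, and put $G(x)=P_Z\mathcal A(x-p)$.

For $x\in Z_k$ with $k\le T$, (20)–(22) give
$$\|P_{k+1}G(x)\|\ge\frac{|\langle G(x),u_k\rangle|}{\|u_k\|}=\frac{\langle p,g_k\rangle}{\|u_k\|}\ge R\sqrt{\frac m{2\operatorname{av}\Omega}}\ge\Big(\frac\pi2-o(1)\Big)\frac R\Lambda .$$
Apply Lemma A.1 with $C=Z$, $\varepsilon=R\sqrt{m/(2\operatorname{av}\Omega)}$ and $\varepsilon'=(1-1/T)\varepsilon$.

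*Proof of (b).* Take $\alpha=1/\Lambda<1/2$, $\tau=(1-\varrho\zeta)^{\alpha-1}$ and $\Omega=\alpha^{-2}\operatorname{Re}\tau$. This weight is admissible, because
$$\operatorname{Re}\tau\ge|\tau|\sin(\alpha\pi/2)\ge\alpha|\tau|.$$
Now $\langle\mathcal Af,f\rangle=\alpha^2\|f\|^2$ and $\|u_k\|=1/\alpha$. By (4), $m\ge(1-\alpha)^2\exp(-1)>2/25$. By (20), there is a unit vector $v\in Z_{T+1}$ with $\langle v,u_k\rangle\ge\|u_k\|/5$ for all $k$.

Put
$$G(x)=P_Z\mathcal Ax-\frac{\alpha^2D}{8}\,v.$$
Testing against $u_k$ as before proves (18) with $\varepsilon=\alpha^2D/40$.

For $x\in Z$, co-coercivity gives
$$\|x-P_Z\mathcal Ax\|^2\le\|x\|^2-\langle\mathcal Ax,x\rangle=(1-\alpha^2)\|x\|^2.$$
On the ball $C$ of radius $D/2$ centered at $0$, we therefore have
$$\|x-G(x)\|\le\Big(1-\frac{\alpha^2}2\Big)\frac D2+\frac{\alpha^2D}8<\frac D2 .$$
Thus $I-G$ is a contraction that maps $C$ into its interior, and $G$ has a zero $p\in C$. Lemma A.1 with $\varepsilon'=\alpha^2D/50$ completes the proof. ∎

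## References

Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H., 2025. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

Chen, H., Wang, Y., Xu, Y., 2018. An alternative extragradient projection method for quasi-equilibrium problems. Journal of Inequalities and Applications 2018, 26.

Debreu, G., 1952. A social equilibrium existence theorem. Proceedings of the National Academy of Sciences 38, 886–893.

Halpern, B., 1967. Fixed points of nonexpanding maps. Bulletin of the American Mathematical Society 73, 957–961.

Han, D., Zhang, H., Qian, G., Xu, L., 2012. An improved two-step method for solving generalized Nash equilibrium problems. European Journal of Operational Research 216, 613–623.

Harker, P.T., 1991. Generalized Nash games and quasi-variational inequalities. European Journal of Operational Research 54, 81–94.

Jardim, M., Sagastizábal, C., Solodov, M., 2025. A Dantzig–Wolfe decomposition method for quasi-variational inequalities. arXiv:2505.08108.

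Latafat, P., Tatarenko, T., Bemporad, A., 2026. Correcting best responses: Decision-dependent proximal point methods for monotone games. arXiv:2612.21003.

Lessard, L., Recht, B., Packard, A., 2016. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization 26, 57–95.

Lubich, C., 1988. Convolution quadrature and discretized operational calculus. I. Numerische Mathematik 52, 129–145.

Nemirovski, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Nesterov, Yu., Scrimali, L., 2011. Solving strongly monotone variational and quasi-variational inequalities. Discrete and Continuous Dynamical Systems 31, 1383–1396.

Rosen, J.B., 1965. Existence and uniqueness of equilibrium points for concave N-person games. Econometrica 33, 520–534.

Sachs, S., Hadiji, H., van Erven, T., Staudigl, M., 2024. An online feasible point method for benign generalized Nash equilibrium problems. arXiv:2410.02400.

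Safonov, M.G., Kulkarni, V.V., 2000. Zames–Falb multipliers for MIMO nonlinearities. International Journal of Robust and Nonlinear Control 10, 1025–1038.

Schilling, R.L., Song, R., Vondraček, Z., 2012. Bernstein Functions: Theory and Applications, second ed. De Gruyter.

Strodiot, J.J., Nguyen, T.T.V., Nguyen, V.H., 2013. A new class of hybrid extragradient algorithms for solving quasi-equilibrium problems. Journal of Global Optimization 56, 373–397.

Van, N.T.T., Strodiot, J.J., Nguyen, V.H., Vuong, P.T., 2018. An extragradient-type method for solving nonmonotone quasi-equilibrium problems. Optimization 67, 651–664.

Zames, G., Falb, P.L., 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM Journal on Control 6, 89–108.

Zhang, J., Qu, B., Xiu, N., 2010. Some projection-like methods for the generalized Nash equilibria. Computational Optimization and Applications 45, 89–109.
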